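# Which Norms Keep Steepest Feasible Ascent from Jamming on Quadratic Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize a quadratic function over a polyhedron by exact line searches along steepest feasible directions, with no anti-jamming device, and ask how the outcome depends on the norm that measures steepness. Call a norm piecewise Euclidean if its square is a positive definite quadratic form on each of finitely many polyhedral cones covering the space. For such a norm, and an objective bounded above on the feasible set, the method stops at or converges R-linearly to a Karush–Kuhn–Tucker point. It stops after finitely many steps if the Hessian has at most one negative eigenvalue. Degeneracy is allowed. Conversely, in dimension at least four, every other piecewise smooth norm lets the method converge to a non-optimal point of some concave quadratic problem. This includes all ℓ_p-norms with p ≠ 2. Neither the bound on the dimension nor the bound on the number of negative eigenvalues can be relaxed.

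**Key words.** Feasible directions, finite termination, indefinite quadratic problems, jamming, piecewise quadratic norms.

## 1. Introduction

A global method for indefinite quadratic problems can be built from two procedures: one which climbs to a Karush–Kuhn–Tucker (KKT) point, and one which leaves that point unless it is a global solution. Bomze and Danninger [2] obtain the second from copositivity tests. Since the objective takes finitely many values at KKT points, the combination is finite whenever the climb is. This is their assumption (4.1). Lacking simple conditions for it, they add an anti-jamming device, which uses Lemke's algorithm and a non-degeneracy hypothesis.

The basic climbing step in [2] is an exact line search along an improving feasible direction. The natural choice is a steepest one, and this requires a norm. We ask: *for which norms does this step, with no safeguard at all, work on every quadratic problem, and when is it finite?*

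Steepest feasible directions under various normalizations go back to Zoutendijk [12]. Wolfe [11] showed, with a non-quadratic objective, that the iterates may jam, i.e., converge to a point which is not a KKT point. The classical remedies take nearly binding constraints into account [10], [12]. For the Euclidean norm, Gupta, Mortagy and Pokutta [3] note that a step may make arbitrarily little progress, and obtain linear convergence by following the projection curve instead. The closest work we know is that of Langlois, Onwunta and Darbon [5]. They study Euclidean steps of this kind for convex quadratic minimization, where the issue is likewise to exclude an infinite tail of steps cut short by constraints. Our convergence theorem includes the Euclidean norm, but our subject is the whole class of admissible norms, together with finite termination.

Call a norm on $\mathbb R^n$ *piecewise Euclidean* if $\mathbb R^n$ is a union of finitely many polyhedral cones, on each of which its square is a positive definite quadratic form. Call it *piecewise smooth* if it is $C^4$ on a dense open set with finitely many connected components. All semialgebraic norms and all $\ell_p$-norms are piecewise smooth. We show that, for $n\ge4$, a piecewise smooth norm excludes jamming on quadratic problems if and only if it is piecewise Euclidean. For instance, of the two norms

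$$\sqrt{|v|_1^2+|v|_2^2}\qquad\text{and}\qquad |v|_1+|v|_2, \tag{1.1}$$

the first never jams, while the second can. The same piecewise Euclidean norms give finite termination on all problems bounded above whose Hessian has at most one negative eigenvalue. For steepest directions, this is a simple condition of the kind sought in [2].

Section 2 describes the method. In Section 3 we prove convergence for piecewise Euclidean norms. Section 4 treats finite termination and its consequence for global optimization. In Section 5 we construct jamming examples for all other piecewise smooth norms, and show that dimension three behaves differently.

## 2. Steepest Feasible Directions

We study the problem

$$g(x)=\tfrac12x^TQx+c^Tx\to\max!\quad\text{subject to}\quad x\in M=\{x\in\mathbb R^n:Ax\le b\}, \tag{2.1}$$

where $Q$ is symmetric and $A$ has nonzero rows $a_1^T,\dots,a_m^T$. *Throughout, $g$ is assumed to be bounded above on $M$.* Let $I(x)$ be the set of constraints binding at $x$. For $I\subseteq\{1,\dots,m\}$ put

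$$T_I=\{v:a_i^Tv\le0\text{ for all }i\in I\},\qquad T_I^\circ=\operatorname{cone}\{a_i:i\in I\}.$$

Thus $x\in M$ is a KKT point if and only if $\nabla g(x)\in T_{I(x)}^\circ$.

Fix a norm $\|\cdot\|$, let $f(v)=\frac12\|v\|^2$, and write $|\cdot|$ for the Euclidean norm. Define

$$\varphi_I(h)=\max\{h^Tv-f(v):v\in T_I\}. \tag{2.2}$$

Optimizing over the length of $v$, we see that $v\in T_I$ is a maximizer if and only if

$$h^Tv=\|v\|^2\quad\text{and}\quad\|v\|=\max\{h^Tw:w\in T_I,\ \|w\|\le1\}. \tag{2.3}$$

So the maximizers are the steepest directions in $T_I$, scaled by their slope. For the Euclidean norm the slope is $\operatorname{dist}(h,T_I^\circ)$. For any other norm it lies between two positive multiples of this distance.

`STEEP`$(x_0)$

1. Put $h_k=Qx_k+c$ and $I_k=I(x_k)$. Choose a maximizer $v_k$ in (2.2) for $I=I_k$ and $h=h_k$. If $v_k=0$, stop: $x_k$ is a KKT point.
2. Let $x_{k+1}=x_k+\lambda_kv_k$ maximize $g$ on the feasible part of the ray from $x_k$ in direction $v_k$. Repeat step 1 with $k+1$.

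Away from KKT points, this is procedure `IMPR` of [2] with a steepest direction in its step 2 and without its optional steps 4 to 6. A *run* is any sequence which `STEEP` can generate.

Step $k$ is *blocked* if $x_{k+1}$ is the last feasible point of the ray. Then $a_i^Tv_k>0$ for some $i\in I_{k+1}$. Choose $\beta>0$ with $|v^TQv|\le\beta\|v\|^2$ for all $v$. The derivative of $g$ along the ray is $\|v_k\|^2+\lambda v_k^TQv_k$. It is nonnegative on $[0,\lambda_k]$, and vanishes at $\lambda_k$ unless the step is blocked. Hence

$$g(x_{k+1})-g(x_k)\ge\tfrac12\lambda_k\|v_k\|^2,\qquad\text{and every step with }\lambda_k<1/\beta\text{ is blocked}. \tag{2.4}$$

If the norm is strictly convex, the maximizer in (2.2) is unique. We denote it by $D_I(h)$. It is continuous in $h$ and equals $\nabla\varphi_I(h)$. Put $J_k=\{i\in I_k:a_i^Tv_k=0\}$. Since $J_k\subseteq I_{k+1}$, we have $T_{I_{k+1}}\subseteq T_{J_k}$. Therefore, whenever $D_{I_k}(h)=D_{J_k}(h)$,

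$$\varphi_{I_{k+1}}(h)\le\varphi_{I_k}(h),\quad\text{with equality only if}\quad D_{I_{k+1}}(h)=D_{I_k}(h). \tag{2.5}$$

Now let the norm be piecewise Euclidean. Then $f$ is affine on no segment, so the norm is strictly convex. If the domain of a closed proper convex function is a finite union of polyhedra on each of which it is quadratic, then the same holds for its conjugate ([7], Theorem 11.14). This applies to $\varphi_I$, which is also positively homogeneous of degree two. So, for each $I$, finitely many full-dimensional polyhedral cones cover $\mathbb R^n$, and on each of them $D_I(h)=Hh$ with a symmetric positive semidefinite matrix $H$. Let $\mathcal H$ be the finite set of all these matrices, for all $I$.

Let $\Omega$ consist of the unit coordinate vectors, a normal to each facet of each of these cones, and all vectors $Ha_i$ with $H\in\mathcal H$. A *cell* of $\Omega$ is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of $\omega^Th$ for every $\omega\in\Omega$. On the closure of a cell, each $D_I$ is given by one matrix from $\mathcal H$. On the cell itself, each $a_i^TD_I(h)$ has constant sign.

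LEMMA 1. *Let the norm be piecewise Euclidean, and let $\Sigma$ be the cell containing $h_k$. Then* (2.5) *holds for all $h$ in the closure of $\Sigma$. If step $k$ is blocked and $h\in\Sigma$, the inequality is strict.*

*Proof.* For $h\in\Sigma$, the vector $D_{I_k}(h)$ satisfies the constraints in $I_k\setminus J_k$ strictly, because $v_k$ does. As (2.2) is a concave problem, these constraints may be dropped. Thus $D_{I_k}=D_{J_k}$ on $\Sigma$, and by continuity on its closure. This gives (2.5).

If the step is blocked, some $i\in I_{k+1}$ has $a_i^TD_{I_k}(h)>0$ at $h=h_k$, hence on all of $\Sigma$. There $D_{I_k}(h)\ne D_{I_{k+1}}(h)$. □

## 3. Using Piecewise Linearity to Exclude Jamming

By Lemma 1, fewer than $2^m$ consecutive steps can be blocked while the gradient stays in one cell. It remains to control how the gradient moves between cells. The next lemma is similar in spirit to bounds on the number of switchings of differential equations [9]. Here, however, the step lengths are arbitrary, and only the size of the perturbation is known.

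LEMMA 2. *Let $S$ be an $n\times n$-matrix with real eigenvalues, $\Pi$ an orthogonal projection, and $\kappa>0$. Let $\mathcal U$ be a finite family of open cones covering the nonzero vectors in the range of $\Pi$. For every $L$ there are $N$ and $\tau>0$ with the following property. Suppose that $\lambda_k>0$, $\sum_k\lambda_k\le\tau$, and that $h_1,\dots,h_N$ satisfy*

$$|h_{k+1}-h_k-\lambda_kSh_k|\le\kappa\lambda_k|\Pi h_k|. \tag{3.1}$$

*Then for some $L$ consecutive indices the vectors $\Pi h_k$ all vanish, or all lie in one member of $\mathcal U$.*

*Proof.* After changing $\kappa$, we may let $|\cdot|$ denote the $\ell_1$-norm in this proof. Require $\tau|S|\le\frac12$.

(a) First consider a solution of the unperturbed recursion $w_{k+1}=w_k+\lambda_kSw_k$. We claim that, for any $u$, the index range splits into at most $3^n$ intervals on which $u^Tw_k$ has constant sign. Let $\theta_1,\dots,\theta_n$ be the eigenvalues of $S$, and put

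$$y_k^{j}=u^T(S-\theta_1)\cdots(S-\theta_j)w_k .$$

Then $y^n_k=0$ by the Cayley–Hamilton theorem, and

$$y_{k+1}^{j-1}=(1+\lambda_k\theta_j)y_k^{j-1}+\lambda_ky_k^{j}.$$

On an interval where $y^j_k$ has constant sign, the quotient $y_k^{j-1}/\prod_{i<k}(1+\lambda_i\theta_j)$ is monotone, and its denominator is positive. So this interval splits into at most three on which $y_k^{j-1}$ has constant sign. The claim follows.

By compactness there is $\delta\in(0,\frac12)$ such that every closed ball of radius $3\delta$ about a unit vector in the range of $\Pi$ lies in a member of $\mathcal U$. Choose a finite set $\Omega'$ such that unit vectors in the same cell of $\Omega'$ are within distance $\delta$. Include in $\Omega'$ the coordinate vectors and all vectors with entries $\pm1$.

Apply the claim to $\omega^T\Pi w_k$ and $\omega^T\Pi Sw_k$ for all $\omega\in\Omega'$. We obtain fewer than $K=2\cdot3^n\,\#\Omega'+1$ intervals, on each of which

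$$\Pi w_k\text{ stays in one cell of }\Omega',\quad\text{and}\quad|\Pi w_k|\text{ is monotone}. \tag{3.2}$$

Indeed, on such an interval $|\Pi w_k|=\omega^T\Pi w_k$ for a fixed $\pm1$-vector $\omega$, and the increments are $\lambda_k\omega^T\Pi Sw_k$.

(b) Put $z_k=\Pi h_k$ and $N=2^{KL}$. Given a base index $p$, let $R_k$ be the maximum of $|z_j|$ over all $j$ between $p$ and $k$, inclusive. Call $k$ a *record* if $|z_k|=R_k$.

Some base index has at least $KL$ records. To see this, choose an index maximizing $|z_k|$, delete it, keep the longer of the two remaining intervals, and repeat. We can make $KL$ choices. If $p$ is the last one, all chosen indices are records.

(c) For this $p$, solve the unperturbed recursion forwards and backwards from $w_p=h_p$. Let $E_k$ be the maximum of $|h_j-w_j|$ over $j$ between $p$ and $k$. Summing (3.1) gives $E_k\le\tau(|S|E_k+\kappa R_k)$, so $E_k\le2\tau\kappa R_k$. For sufficiently small $\tau$, therefore,

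$$|z_k-\Pi w_k|\le\delta R_k\quad\text{for all }k. \tag{3.3}$$

Cut the intervals from (a) once more at $p$. One of the resulting intervals contains at least $L$ records. Let $k$ lie between its two extreme records. Moving away from $p$, let $r$ be the last record at or before $k$, and $s$ the first record at or after $k$. Both lie in this interval, and $R_r=R_k\le R_s$.

By (3.3), both $|\Pi w_r|$ and $|\Pi w_s|$ are at least $(1-\delta)R_k$. By (3.2), so is $|\Pi w_k|$. Hence

$$|z_k-\Pi w_k|\le2\delta|\Pi w_k|$$

for at least $L$ consecutive indices. If the cell in (3.2) is $\{0\}$, these $z_k$ vanish. Otherwise all the vectors $z_k/|\Pi w_k|$ are within $3\delta$ of one unit vector in the range of $\Pi$, so the $z_k$ lie in one member of $\mathcal U$. □

THEOREM 3. *Let the norm be piecewise Euclidean. There are $N$ and $\tau>0$, depending only on the norm, $A$ and $Q$, such that $\sum\lambda_k>\tau$ over any $N$ consecutive steps of any run.*

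*Proof.* For a cell $\Sigma$ of $\Omega$, let $\operatorname{st}(\Sigma)$ be the set of all $h$ such that $\omega^Th$ has the same sign as on $\Sigma$ for every $\omega\in\Omega$ not vanishing on $\Sigma$. If $h\in\operatorname{st}(\Sigma)$, then the closure of the cell of $h$ contains $\Sigma$. We prove the following by downward induction on $\dim\Sigma$:

> There are $N_\Sigma$ and $\tau_\Sigma>0$ such that no $N_\Sigma$ consecutive blocked steps with $\sum\lambda_k\le\tau_\Sigma$ have all their gradients $h_k$ in $\operatorname{st}(\Sigma)$.

Since $\operatorname{st}(\{0\})=\mathbb R^n$, this and (2.4) imply the theorem.

Consider a long sequence of such steps. By Lemma 1, the restrictions of $\varphi_{I_k}$ to $\Sigma$ are pointwise nonincreasing in $k$, and there are at most $2^m$ different ones. Passing to a block of consecutive steps which is shorter by a factor of at most $2^m$, we may assume that they coincide. By (2.5), the restrictions of $D_{I_k}$ to $\Sigma$ then coincide too.

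Write $v_k=H_kh_k$, where $H_k\in\mathcal H$ represents $D_{I_k}$ on the closure of the cell of $h_k$. All $H_k$ agree on $\operatorname{span}\Sigma$. Let $H$ be one of them, and let $\Pi$ project onto $(\operatorname{span}\Sigma)^\perp$. Then

$$h_{k+1}=h_k+\lambda_kQHh_k+\lambda_kQ(H_k-H)\Pi h_k .$$

This gives (3.1) with $S=QH$ and with $\kappa$ depending only on $Q$ and $\mathcal H$. The eigenvalues of $S$ are those of $H^{1/2}QH^{1/2}$, so they are real.

For each cell $\Sigma'\subseteq\operatorname{st}(\Sigma)$ with $\dim\Sigma'>\dim\Sigma$, define an open cone $U(\Sigma')$. It consists of all $z$ such that $\omega^Tz$ has the same sign as on $\Sigma'$ whenever $\omega\in\Omega$ vanishes on $\Sigma$ but not on $\Sigma'$. These cones cover the nonzero $z$ in the range of $\Pi$: take the cell $\Sigma'$ of $\hat h+\varepsilon z$, with $\hat h\in\Sigma$ and $\varepsilon>0$ small. Moreover, for $h\in\operatorname{st}(\Sigma)$,

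$$\Pi h\in U(\Sigma')\ \text{ implies }\ h\in\operatorname{st}(\Sigma'),\qquad \Pi h=0\ \text{ implies }\ h\in\Sigma .$$

Apply Lemma 2 with $L$ at least $2^m$ and at least every $N_{\Sigma'}$, and take $\tau_\Sigma$ no larger than any $\tau_{\Sigma'}$. As $\mathcal H$ is finite, the constants can be chosen independently of $H$. If $N_\Sigma$ is large and $\tau_\Sigma$ small, we obtain $L$ consecutive blocked steps whose gradients lie all in one $\operatorname{st}(\Sigma')$, or all in $\Sigma$. The first case contradicts the induction hypothesis, and the second contradicts the strict inequality in Lemma 1. For $\dim\Sigma=n$ only the second case occurs, which starts the induction. □

The passage from Theorem 3 to convergence uses two known ideas: an error bound of the type of Luo and Tseng [6], and the Łojasiewicz length estimate as in [1].

THEOREM 4. *Let the norm be piecewise Euclidean, and let $g$ be bounded above on $M$. Then every infinite run converges R-linearly to a KKT point $x^*$ of* (2.1).

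*Proof.* Let $V$ be the set of values of $g$ at KKT points. It is finite ([2], Lemma 4). Fix $I$, let $F_I=\{x\in M:I\subseteq I(x)\}$, and consider the affine map $(x,\nu)\mapsto\nabla g(x)-\nu$ on the polyhedron $F_I\times T_I^\circ$. Its image is closed.

If the image misses $0$, then $\operatorname{dist}(\nabla g(x),T_I^\circ)$ is bounded away from zero on $F_I$. Otherwise we use Hoffman's theorem [4], by which the distance to a nonempty polyhedron is at most a constant times the violation of its defining system. For each $x\in F_I$ it gives $y\in F_I$ with

$$\nabla g(y)\in T_I^\circ,\qquad|x-y|\le C_I\operatorname{dist}(\nabla g(x),T_I^\circ).$$

Then $g(y)\in V$ and $\nabla g(y)^T(x-y)=0$, so $g(x)-g(y)=\frac12(x-y)^TQ(x-y)$. Consequently $\operatorname{dist}(g(x_k),V)\le C\|v_k\|^2$, with a fixed $C>0$, whenever $\|v_k\|$ is below a fixed positive threshold.

Put $\Delta_k=\lim_jg(x_j)-g(x_k)>0$. For large $k$, finiteness of $V$ gives $\operatorname{dist}(g(x_k),V)\ge\Delta_k$. Since $\Delta_k\to0$, it follows that $\Delta_k\le C\|v_k\|^2$ for all large $k$. By (2.4),

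$$\Delta_{k+1}\le e^{-\lambda_k/(2C)}\Delta_k,\qquad \lambda_k\|v_k\|\le\frac{2(\Delta_k-\Delta_{k+1})}{\|v_k\|}\le4\sqrt C\left(\sqrt{\Delta_k}-\sqrt{\Delta_{k+1}}\right).$$

The first inequality and Theorem 3 show that $\Delta_k$ decreases by a fixed factor every $N$ steps. The second shows that $x_k$ converges to some $x^*$, and that for large $k$

$$\|x_k-x^*\|^2\le16C\Delta_k . \tag{3.4}$$

Finally, $\sum\lambda_k=\infty$ and $\sum\lambda_k\|v_k\|^2<\infty$. So $v_k\to0$ along a subsequence, on which we may take $I_k=I$ to be constant. Then $\nabla g(x^*)\in T_I^\circ$ and $I\subseteq I(x^*)$. □

EXAMPLE. Convergence does not mean that the binding constraints settle. Take the Euclidean norm, $g(x)=-\frac12(\xi_1^2+3\xi_2^2)$ for $x=(\xi_1,\xi_2)$, and $M=\{x:4|\xi_2|\le\xi_1\}$. Then $x_k=2^{-k}(4,(-1)^k)$ is a run. Every step is blocked, with $\lambda_k=\frac12$.

## 4. Finite Termination

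The Hessian in the last example has two negative eigenvalues. With only one, infinite runs are impossible.

THEOREM 5. *Let the norm be piecewise Euclidean, and let $g$ be bounded above on $M$. If $Q$ has at most one negative eigenvalue, counted with multiplicity, then every run is finite.*

*Proof.* Suppose that a run is infinite. Translate its limit to the origin and subtract a constant from $g$, so that $c=\nabla g(0)$ and $g(x_k)=-\Delta_k<0$.

For large $k$, the closure of the cell of $h_k$ contains $c$, so $\varphi_{I_k}(c)$ is nonincreasing by Lemma 1. It vanishes infinitely often, by the end of the preceding proof, and hence for all large $k$. Also $I_k\subseteq I(0)$ for large $k$. Discarding finitely many steps, we therefore have

$$c\in T_{I_k}^\circ,\qquad\pm x_k\in T_{I_k},\qquad c^Tx_k=c^Tv_k=0\qquad\text{for all }k. \tag{4.1}$$

No $v_k$ is a positive multiple of $-x_k$. Otherwise, since $g(tx_k)=t^2g(x_k)$, the step would end at the KKT point $0$.

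Put $q(x)=-x^TQx$. This form is positive definite on no plane, so it satisfies the reverse Cauchy–Schwarz inequality

$$(x^TQy)^2\ge q(x)q(y)\quad\text{whenever }q(x)>0. \tag{4.2}$$

We have $q(x_k)=2\Delta_k>0$. Define

$$\sigma_k=\frac{q(x_k)}{\|x_k\|^2},\qquad\rho_k=\frac{\|v_k\|^2}{q(x_k)}.$$

By (3.4), $\sigma_k$ is bounded away from zero. If $I_j=I_k$, then $\pm x_j\in T_{I_k}$, so (2.3), (4.1) and (4.2) give

$$\|v_k\|\ge\frac{|x_k^TQx_j|}{\|x_j\|}\ge\sqrt{q(x_k)\sigma_j}.$$

That is,

$$\rho_k\ge\sigma_j\quad\text{whenever }I_j=I_k. \tag{4.3}$$

In particular $\rho_k\ge\sigma_k$. Equality would make $-x_k$ a steepest direction, which is excluded because steepest directions are unique. So $\rho_k>\sigma_k$.

Next, $v_k^TQx_k=\|v_k\|^2$ and (4.2) imply

$$q(x_k+\lambda v_k)\le q(x_k)(1-\lambda\rho_k)^2 .$$

The left side equals $-2g(x_k+\lambda v_k)$ and is positive on $[0,\lambda_k]$. Thus $\lambda_k\rho_k<1$. The triangle inequality gives $\|x_{k+1}\|\ge\|x_k\|(1-\lambda_k\sqrt{\rho_k\sigma_k})$. Hence

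$$\sqrt{\frac{\sigma_{k+1}}{\sigma_k}}\le\frac{1-\lambda_k\rho_k}{1-\lambda_k\sqrt{\rho_k\sigma_k}}\le1-\lambda_k\sqrt{\rho_k}\left(\sqrt{\rho_k}-\sqrt{\sigma_k}\right). \tag{4.4}$$

So $\sigma_k$ decreases strictly to a limit $\sigma_\infty>0$. Let $\sigma'$ be the minimum of $\sigma_j$ over the finitely many indices $j$ at which a binding set occurs for the first time. Then $\sigma'>\sigma_\infty$, and $\rho_k\ge\sigma'$ for all $k$ by (4.3). The coefficient of $\lambda_k$ on the right of (4.4) is therefore eventually bounded away from zero. Since $\sum\lambda_k=\infty$, we obtain $\sigma_k\to0$, a contradiction. □

For an inner product norm we can describe exactly which Hessians give finite termination. In particular, no matrix with two negative eigenvalues can be added to Theorem 5.

THEOREM 6. *Let $\|v\|^2=v^TGv$ with $G$ positive definite, and fix $Q$. The following are equivalent:*

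(a) *every run is finite, for all $c$ and $M$ such that $g$ is bounded above on $M$;*

(b) *$Q$ has at most one negative eigenvalue, or $Q$ is a negative multiple of $G$.*

*Proof.* Change coordinates so that $G$ is the identity. Suppose that $Q=-\alpha G$ with $\alpha>0$, and that a run is infinite. The derivation of (4.1) did not use the eigenvalues of $Q$. By (4.1), $h_k=c-\alpha x_k$ is an orthogonal decomposition into vectors of $T_{I_k}^\circ$ and $T_{I_k}$. Hence $v_k=-\alpha x_k$, which was excluded. With Theorem 5, this shows that (b) implies (a).

If (b) fails, $Q$ is negative definite on the plane spanned by some $u$ and $w$, and remains so when $w$ is perturbed. The quotient $w^TQw/|w|^2$ is constant on no open set. So we may assume that the form restricted to this plane has two distinct eigenvalues.

Take $c=0$ and a point $x_0\ne0$ of the plane which is not an eigenvector of the restricted form. Let $M$ be a polygon in the plane containing the ellipse $\{g\ge g(x_0)\}$ in its relative interior. No step is blocked, so successive directions are orthogonal. Thus no iterate is an eigenvector, and no step ends at the origin, which is the only KKT point in the ellipse. □

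Given a KKT point, procedure `ESCAPE` of [2] either certifies that it is a global solution or returns a better feasible point. We combine it with `STEEP` as follows.

`STEEPGLOBAL`

1. Find a feasible point $x$.
2. Call `STEEP`$(x)$, obtaining a KKT point $\bar x$.
3. Call `ESCAPE`$(\bar x)$. If $\bar x$ is a global solution, stop. Otherwise let $x$ be the point returned, and go to step 2.

COROLLARY 7. *Under the hypotheses of Theorem 5, and if $M\ne\emptyset$,* `STEEPGLOBAL` *delivers a global solution of* (2.1) *after finitely many steps.*

*Proof.* Each call of `STEEP` is finite, and the values $g(\bar x)$ increase strictly within the finite set $V$. □

## 5. Jamming in the Remaining Norms

For a piecewise Euclidean norm, the steepest direction is a piecewise affine function of the point. We now show that a suitable second derivative is enough to trap the iterates between two constraints.

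LEMMA 8. *Let $X$ be a $C^3$ vector field near $0\in\mathbb R^n$ such that*

$$X,\qquad X'X,\qquad X'X'X,\qquad X''(X,X) \tag{5.1}$$

*are linearly independent at $0$. Then there are linear coordinates $\xi_1,\dots,\xi_n$ with $X(0)=(-1,0,\dots,0)$, and a sequence*

$$x_{k+1}=x_k+\lambda_kX(x_k)\to0,\qquad0<\lambda_k\to0,$$

*in the wedge $W=\{\xi_3\ge0,\ \xi_4\ge0\}$, such that $x_{k+1}$ is always the last point of $W$ on the ray from $x_k$ in direction $X(x_k)$.*

*Proof.* With derivatives taken at $0$, define $e_1,\dots,e_4$ by

$$e_1=-X(0),\quad X'e_1=-35e_2,\quad X'e_2=37e_3-7e_4,\quad\tfrac12X''(e_1,e_1)=-960e_3+170e_4 .$$

This is possible since $37\cdot170\ne7\cdot960$, and these vectors are independent by (5.1). Complete them to a basis, and write points as $x=(t,t^2y,t^3z_3,\dots,t^3z_n)$. By Taylor's formula,

$$Y=(X_1,\ X_2/t,\ X_3/t^2,\dots,X_n/t^2)$$

extends to a $C^1$ function of $(t,y,z)$ across $t=0$, where it equals

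$$(-1,\ -35,\ 37y-960,\ 170-7y,\ 0,\dots,0).$$

A step with $\lambda=tl$ takes the form

$$t\mapsto t(1+lY_1),\qquad y\mapsto\frac{y+lY_2}{(1+lY_1)^2},\qquad z_j\mapsto\frac{z_j+lY_j}{(1+lY_1)^3}. \tag{5.2}$$

Starting on $z_4=0$, take one step with $l=-z_3/Y_3$, which ends on $z_3=0$. Then take one with $l=-z_4/Y_4$, which returns to $z_4=0$. Call the composite map $\Phi$. For $t=0$ and $z_5=\dots=z_n=0$, the coordinates $(y,z_3,z_4)$ have the periodic orbit

$$(24,36,0)\ \xrightarrow{\ l=1/2\ }\ (26,0,8)\ \xrightarrow{\ l=2/3\ }\ (24,36,0). \tag{5.3}$$

Here $(Y_3,Y_4)$ equals $(-72,2)$ in the first step and $(2,-12)$ in the second. So $\Phi$ has a fixed point, near which it is $C^1$.

The hyperplane $t=0$ is invariant, and at the fixed point $t$ is multiplied by $1/6$. Within this hyperplane, $z_5,\dots,z_n$ are multiplied by $216$. In $y$ and the nonzero one of $z_3,z_4$, the two steps have the Jacobians

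$$\begin{bmatrix}-21/4&-1/2\\-104/9&8/9\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}151/2&-57/4\\519&63/2\end{bmatrix}.$$

Their product has trace $-11117/24$ and determinant $-102084$. Its characteristic polynomial is negative at $\pm1$, so both eigenvalues have modulus greater than one.

Thus $\Phi$ is a local diffeomorphism with a hyperbolic fixed point, and $1/6$ is its only eigenvalue inside the unit circle. By the stable manifold theorem [8], there is a $C^1$ curve through the fixed point, tangent to the corresponding eigenvector, whose points have orbits staying near the fixed point and converging to it. This eigenvector does not lie in $t=0$, so the curve contains points with $t>0$. Along the orbit of such a point, $t$ stays positive, and the signs of $l$, $Y_3$, $Y_4$, $z_3$ and $z_4$ are those in (5.3). This gives the required sequence. □

Write $D=D_\emptyset$ for the unconstrained steepest direction. It is characterized by $h\in\partial f(D(h))$. Since $D$ is positively homogeneous, at any point $c$ near which it is $C^2$ we have

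$$D'(c)c=D(c),\qquad D''(c)(c,\cdot)=0. \tag{5.4}$$

LEMMA 9. *Let $n\ge4$. Suppose that the norm is strictly convex and piecewise smooth, but not piecewise Euclidean. Then there are $c_1,c_2,c_3$ such that $D$ is $C^3$ near $c_1$ and, with $H=D'(c_1)$, the vectors*

$$Hc_1,\qquad Hc_2,\qquad Hc_3,\qquad D''(c_1)(c_2,c_2) \tag{5.5}$$

*are linearly independent.*

*Proof.* Let $O$ be a dense open set with finitely many components on which $f$ is $C^4$.

*Case I: $f'''$ does not vanish identically on $O$.* Choose an open ball in $O\setminus\{0\}$ on which $f'''\ne0$. Its image under $\nabla f$ is its preimage under $D$, hence open. By Sard's theorem, $f''(v)$ is nonsingular at some point $v$ of the ball. Put $c_1=\nabla f(v)$. Near $c_1$, the map $D$ is the $C^3$ inverse of $\nabla f$. So $H$ is positive definite and $D''(c_1)\ne0$.

The trilinear form $w^TD''(c_1)(u,u')$ is the third derivative of $\varphi_\emptyset$, and therefore symmetric. By (5.4), its cubic form does not vanish identically on the ellipsoid

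$$\{u:c_1^THu=0,\ u^THu=1\}.$$

The cubic form is odd and the ellipsoid is connected. So at some point $c_2$ of the ellipsoid it has a nonzero derivative along a tangent vector $w$. This means

$$w^THc_1=w^THc_2=0,\qquad w^TD''(c_1)(c_2,c_2)\ne0 .$$

Thus three of the vectors in (5.5) are independent. Since $H$ is onto and $n\ge4$, a suitable $c_3$ exists.

*Case II: $f'''=0$ on $O$.* By homogeneity and strict convexity, $f$ is a positive definite quadratic form on each component of $O$. Let $f_1,\dots,f_r$ be the distinct forms which occur. By continuity, $f$ agrees at every point with one of them. Let $B$ be the set of points near which $f$ is not a single $f_i$. At each point of $B$, some difference $f_i-f_j$ with $i\ne j$ vanishes.

Call a difference *curved* if it is indefinite of rank at least three. The zero sets of the other differences, and the kernels of the curved ones, lie in a finite union $Z$ of hyperplanes through $0$. Curved differences are irreducible polynomials. So the set $Z'$ of points where two non-proportional curved differences vanish is algebraic of dimension at most $n-2$, and disconnects no connected open set. If $B\subseteq Z\cup Z'$, then $f$ is a single form on each component of $\mathbb R^n\setminus Z$. The norm would then be piecewise Euclidean.

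Hence there is $v\in B\setminus(Z\cup Z')$. Near $v$, the differences vanish only on one smooth quadric, and $f$ is given by different forms on its two sides. By convexity it is their maximum. So near $v$

$$f(w)=\tfrac12\max\{w^TGw,\ w^T(G+P)w\},$$

where $G$ and $G+P$ are positive definite, $\operatorname{rank}P\ge3$, $v^TPv=0$ and $Pv\ne0$.

Put $c_1=(G+\frac12P)v$. For $h$ near $c_1$, the implicit function theorem gives an analytic solution $(w,s)$ near $(v,\frac12)$ of

$$(G+sP)w=h,\qquad w^TPw=0 .$$

Then $h\in\partial f(w)$, so $D(h)=w$. Differentiating these equations shows that the range of $H$ is the hyperplane $\{u:v^TPu=0\}$. A form of rank at least three cannot vanish on a hyperplane, so there is $c_2$ with $(Hc_2)^TP(Hc_2)\ne0$. In particular, $Hc_2$ is not a multiple of $Hc_1=v$. Differentiating $D(h)^TPD(h)=0$ twice gives

$$v^TP\,D''(c_1)(c_2,c_2)=-(Hc_2)^TP(Hc_2)\ne0 .$$

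So the last vector in (5.5) lies outside the range of $H$. This range has dimension $n-1\ge3$, and again a suitable $c_3$ exists. □

THEOREM 10. *For a piecewise smooth norm on $\mathbb R^n$, $n\ge4$, the following are equivalent:*

(a) *the norm is piecewise Euclidean;*

(b) *for every problem* (2.1) *bounded above, every infinite run converges R-linearly to a KKT point;*

(c) *for every concave quadratic $g$ and every polytope $M$, no run converges to a non-optimal point;*

(d) *for every problem* (2.1) *bounded above in which $Q$ has at most one negative eigenvalue, every run is finite;*

(e) *for every convex quadratic $g$ and every polytope $M$, every run is finite.*

*Proof.* By Theorems 4 and 5, (a) implies (b) and (d). These imply (c) and (e), respectively. Suppose that (a) fails. We construct runs converging to a non-KKT point, both for a concave and for a convex objective.

*Strictly convex norms.* Take $c_1,c_2,c_3$ from Lemma 9. By homogeneity and (5.4), Gram–Schmidt orthonormalization with respect to $H$ preserves the independence of (5.5). So assume $c_i^THc_j=\delta_{ij}$, and put $u_i=Hc_i$. Let $\Pi$ be the orthogonal projection onto $\{u_1,u_2,u_3\}^\perp$, and set

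$$c=c_1,\qquad Q=\pm\Big(3\sum_{i=1}^3c_ic_i^T+c_1c_2^T+c_2c_1^T+c_2c_3^T+c_3c_2^T+\Pi\Big).$$

The matrix in parentheses is positive definite. Moreover, $Qu_1=\pm(3c_1+c_2)$ and $Qu_2=\pm(c_1+3c_2+c_3)$. For the field $X(x)=D(c+Qx)$, the vectors (5.1) are therefore

$$u_1,\qquad\pm(3u_1+u_2),\qquad10u_1+6u_2+u_3,\qquad D''(c_1)(c_2,c_2).$$

They are independent, so Lemma 8 applies. Let $M$ be the intersection of its wedge with a cube centred at $0$, and take a late tail of its sequence. At $x_k$, the unconstrained steepest direction $X(x_k)$ is feasible, hence equals $v_k$. By (2.4) the step is blocked. So the tail is a run. Its limit $0$ is not a KKT point, because $X(0)$ is a feasible improving direction there. The two signs of $Q$ refute (c) and (e).

*Other norms.* Now the unit sphere contains a segment. So there is $c$ such that $c^Tv$ has maximum $1$ on the unit ball, attained on a face $F$ with more than one point. Choose $u,w\in F$ at maximal Euclidean distance. They are the unique maximizer and minimizer of $(u-w)^Tv$ on $F$. Rescaling this functional and adding a multiple of $c^Tv$, we obtain a linear functional $\ell$ with the same property and with $\ell(u)=1$, $\ell(w)=-1$.

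Choose $e\notin\operatorname{span}\{u,w\}$ with $c^Te=1$ and $\ell(e)=0$. Choose a linear functional $\psi$ with $\psi(u)=\psi(w)=-1$ and $\psi(e)=0$. Put

$$g(x)=c^Tx-\tfrac12\ell(x)^2,\qquad M=\{x\in[-1,1]^n:3|\ell(x)|\le\psi(x)\}.$$

Let $x$ be near $0$ with $3\ell(x)=\psi(x)>0$. Any unconstrained steepest unit direction $d$ at $x$ does at least as well as $w$, so

$$c^Td-\ell(x)\ell(d)\ge1+\ell(x).$$

Hence $\ell(d)\le-1$, and $c^Td\to1$ as $\ell(x)\to0$. It follows that $d\to w$, uniformly over all choices of $d$.

For small $\psi(x)$ these directions are feasible, so they are exactly the steepest feasible unit directions. The step is blocked on the side $3\ell=-\psi$. It has length $O(\psi(x))$ and multiplies $\psi$ by $\frac12+o(1)$. The same holds on the other side, with $u$ in place of $w$. A run started on one side close enough to $0$ therefore converges to a point inside the cube with $\ell=\psi=0$. There $e$ is a feasible improving direction, which refutes (c).

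For the linear objective $c^Tx$, choosing $w$ and $u$ alternately gives a run of the same kind, which refutes (e). □

The polyhedral shape of the pieces matters. Consider the maximum of two inner product norms whose squares differ by an indefinite form of rank at least three. It is Euclidean on each of two regions, but by Case II it can jam when $n\ge4$. The restriction on the dimension matters as well.

THEOREM 11. *Let $n=3$, and let $f$ be real analytic with positive definite Hessian outside the origin. Then no run converges to a point which is not a KKT point.*

*Proof.* Suppose that $x_k\to0$ and that $0$ is not a KKT point. For large $k$ we have $I_k\subseteq I(0)$, so $\|v_k\|$ is bounded away from zero. By (2.4), $\sum\lambda_k<\infty$, and all late steps are blocked.

We have $D_{I_k}(h_k)=D_{J_k}(h_k)$. As there are finitely many index sets, continuity gives $D_{I_k}(c)=D_{J_k}(c)$ for large $k$. By (2.5), $D_{I_k}(c)$ is eventually a constant vector, which is the nonzero limit of $v_k$. Choose coordinates $x=(t,z)\in\mathbb R\times\mathbb R^2$ in which this vector is $(-1,0)$. Then $t_k$ eventually decreases, $t_k\sim\sum_{i\ge k}\lambda_i$, and $z_k=o(t_k)$.

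The constraints which bind infinitely often therefore involve only $z$, and define a cone in $\mathbb R^2$. Each late step ends on one of them which was not binding at its start. Hence $z_k\ne0$, and $z_k,z_{k+1}$ are linearly independent boundary points of this cone. So $z_k$ alternates between two independent rays, and $J_k=\emptyset$. Thus $v_k=D(c+Qx_k)$.

Let $Z(t,z)$ be the $z$-component of the analytic field $D(c+Qx)$, and put $\zeta_k=\sup_{i\ge k}|z_i|$. If $Z(t,0)$ vanishes identically, summing the steps gives $\zeta_k\le Ct_k\zeta_k$. Then $z_k=0$ for large $k$, a contradiction. Otherwise

$$Z(t,z)=t^ju+O(|t|^{j+1}+|z|)$$

for some $j\ge1$ and $u\ne0$. Summing gives $\zeta_k\le Ct_k(t_k^j+\zeta_k)$, so $z_k=O(t_k^{j+1})$. Consequently $z_{k+1}-z_k=\lambda_kt_k^j(u+o(1))$, and $z_k/|z_k|\to-u/|u|$. This contradicts the alternation. □

For strictly convex norms, our jamming runs begin at specially chosen points, and we do not claim that jamming is typical. Nor have we tried to make the constants in Theorem 3 practical. Whether Theorem 10 holds for norms which are not piecewise smooth remains open.

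## References

1. Absil, P.-A., Mahony, R., and Andrews, B. (2005), Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optimization* **16**, 531–547.
2. Bomze, I. M. and Danninger, G. (1994), A finite algorithm for solving general quadratic problems, *J. Global Optimization* **4**, 1–16.
3. Gupta, S., Mortagy, H., and Pokutta, S. (2020), A unifying perspective on descent directions for constrained minimization and switching criteria, arXiv:2006.08426.
4. Hoffman, A. J. (1952), On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* **49**, 263–265.
5. Langlois, G. P., Onwunta, A., and Darbon, J. (2026), Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions, arXiv:2610.30300.
6. Luo, Z.-Q. and Tseng, P. (1992), Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem, *SIAM J. Optimization* **2**, 43–54.
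7. Rockafellar, R. T. and Wets, R. J-B. (1998), *Variational Analysis*, Springer, Berlin.
8. Shub, M. (1987), *Global Stability of Dynamical Systems*, Springer, New York.
9. Sussmann, H. J. (1982), Bounds on the number of switchings for trajectories of piecewise analytic vector fields, *J. Differential Equations* **43**, 399–418.
10. Topkis, D. M. and Veinott, A. F. (1967), On the convergence of some feasible direction algorithms for nonlinear programming, *SIAM J. Control* **5**, 268–279.
11. Wolfe, P. (1972), On the convergence of gradient methods under constraint, *IBM J. Res. Develop.* **16**, 407–411.
12. Zoutendijk, G. (1960), *Methods of Feasible Directions*, Elsevier, Amsterdam.
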